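# Nested Sampling in Polynomial Time for Ferromagnetic Ising Models on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Summary**

Nested sampling needs draws from the prior restricted to a level set of the likelihood. We prove that these can be produced in polynomial time, to any accuracy in total variation, when the prior and the likelihood are both ferromagnetic Ising models. The graphs and weights are arbitrary, and any external fields must favour the same state. The reason is that Chernoff's bound for the prior content of a level set is then accurate to within a factor $d^{27}$, where $d$ is the number of sites. This gives a polynomial-time implementation of nested sampling, and a fully polynomial randomized approximation scheme for the number of cuts of weight at most $k$ in any graph with nonnegative weights. When the fields in the prior and the likelihood oppose each other, the constrained sampling can be NP-hard even though the evidence is known in closed form.

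*Keywords and Phrases:* Nested sampling; evidence; Ising model; approximate counting; graph cuts; reverse Chernoff bound.

## 1. INTRODUCTION

In his discussion of Skilling's algorithm, Evans (2006) observes that a quantile of the likelihood should be no easier to find than the integral it is meant to deliver. He notes that nested sampling avoids the quantiles only if its conditional sampling can be carried out, and he suspects that it conceals a curse of dimensionality. This raises a definite question. If the evidence can be approximated in polynomial time, can the likelihood also be sorted in polynomial time?

We study this for the ferromagnetic Ising model, the classical example of a high-dimensional sum that can be approximated efficiently in spite of phase transitions. Section 2 shows that the answer is no when the prior and the likelihood have opposing fields, unless RP = NP. Sections 3 and 4 show that the answer is yes, on every graph and at every level, when there are no fields or all fields agree. The main result is Theorem 3 and the new ingredient is Theorem 2. The polynomials have high degree, so these are results about what is possible and not practical algorithms.

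## 2. HOW HARD IS IT TO SORT A LIKELIHOOD?

Let $\Pi$ be the prior, $f_\theta(x)$ the likelihood and $Z=E_\Pi(f_\theta(x))$ the evidence. With $\Psi(l)=\Pi(f_\theta(x)>l)$ and $\Psi^{-1}(\psi)=\sup\{l:\Psi(l)>\psi\}$, we have $Z=\int_0^1\Psi^{-1}(\psi)\,d\psi$. Nested sampling (Skilling, 2006) starts with $N$ draws from $\Pi$. At step $i$ it records the point $\theta_i$ of least likelihood and replaces it by a draw from $\Pi$ conditioned to have greater likelihood. In the form studied by Evans (2006), the estimator is
$$Z_{m,N}=\sum_{i=1}^m f_{\theta_i}(x)\left(e^{-i/N}-e^{-(i+1)/N}\right).\tag{1}$$

Evans proved convergence in probability when $\Psi^{-1}$ is continuous. Chopin and Robert (2010) obtained a central limit theorem and Walter (2017) an unbiased version. These results take the conditional draws as given. Salomone et al. (2018) allow Markov chain moves in a sequential Monte Carlo variant, and establish consistency for a fixed model as $N\to\infty$.

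Our models have $\theta\in\{0,\ldots,q-1\}^d$ with $d\ge2$. We say that $\theta$ *cuts* the pair of sites $e=\{i,j\}$ when $\theta_i\ne\theta_j$. Given weights $u_e,w_e\ge0$, let $U(\theta)$ and $W(\theta)$ be the sums of $u_e$ and of $w_e$ over the cut pairs. We take
$$\Pi(\theta)\propto e^{-U(\theta)},\qquad f_\theta(x)=e^{-\beta_0W(\theta)},\tag{2}$$
where $\beta_0>0$ and a constant factor in the likelihood has been dropped. This is the ferromagnetic Potts model, an early application of nested sampling (Murray et al., 2006). The Ising model is the case $q=2$. Fields that all favour one state are included by joining the sites to an extra site, whose state can be fixed by symmetry. We write
$$Z(\beta)=E_\Pi(e^{-\beta W}),\qquad \Pi_\beta(\theta)=\frac{\Pi(\theta)e^{-\beta W(\theta)}}{Z(\beta)},\qquad F(k)=\Pi(W\le k).$$
So the evidence is $Z(\beta_0)$, and sorting the likelihood amounts to finding $F$.

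For $q=2$ the integral is well understood. Jerrum and Sinclair (1993) proved that the partition function of any ferromagnetic Ising model has a fully polynomial randomized approximation scheme (FPRAS). This means that it can be estimated within a factor $e^{\pm\epsilon}$, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$. Guo and Jerrum (2018) proved that the algorithm of Swendsen and Wang (1987) mixes in polynomial time. Faster samplers are now available, as in Feng, Guo and Zhang (2026).

Much less is known about $F$. When $q=2$ and $U=0$, the number $2^{d-1}F(k)$ counts the cuts of weight at most $k$, including the trivial one. Karger and Stein (1996) enumerate these in polynomial time when $k$ is within a constant factor of the minimum cut. On a forest they are the solutions of a knapsack problem, for which Morris and Sinclair (2004) gave an FPRAS. We know of no earlier FPRAS for a general graph and a general $k$.

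A natural approach is rejection sampling from $\Pi_\beta$ with a well chosen $\beta$, as used for other counting problems by Davies and Perkins (2023) and Harris and Kolmogorov (2020). This succeeds only if the level $k$ is visible under some $\Pi_\beta$, and tractability of the integral does not ensure that. The following example shows what can go wrong. It rests on the link between fixed magnetization and balanced cuts, which Carlson et al. (2022) developed into a much sharper hardness result.

**Theorem 1** *There is a family of ferromagnetic Ising priors with a uniform field, and of product likelihoods with the opposite field, for which the evidence is known in closed form and every tempered posterior is ferromagnetic with a uniform field. For this family, unless RP = NP, no polynomial-time algorithm samples the likelihood-constrained priors to within total variation $1/4$.*

*Proof.* Take a graph on an even number $d$ of sites. Let $C(\theta)$ be the number of its edges cut by $\theta\in\{0,1\}^d$, and let $|\theta|$ be the number of ones. With $\lambda=d+4$ and $h=\lambda d^2$, put
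$$\Pi(\theta)\propto2^{-\lambda C(\theta)+h|\theta|},\qquad f_\theta(x)=2^{-2h|\theta|}.$$
Tempering changes only the uniform field, and exchanging zeros and ones gives $Z=2^{-hd}$.

Now constrain the prior to the level set $\{|\theta|\le d/2\}$. A point of this set that is not a minimum bisection has at most $2^{-\lambda}$ times the weight of one that is. So the minimum bisections have probability at least $15/16$, and the sampler would find one with probability greater than $2/3$. Finding a minimum bisection is NP-hard (Garey, Johnson and Stockmeyer, 1976). □

Here the prior favours all ones and the data favour all zeros, an extreme prior-data conflict. We now show that no such difficulty arises within (2) when $q=2$.

## 3. A REVERSE CHERNOFF BOUND

Fix $\beta\ge0$ and $k\ge0$, and let $\chi$ be the indicator of $\{W\le k\}$. Suppose we draw $\theta\sim\Pi_\beta$ and accept it with probability $\chi(\theta)e^{\beta(W(\theta)-k)}$. An accepted draw has distribution $\P(\cdot\mid W\le k)$, and the acceptance probability is
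$$\rho(\beta,k)=E_{\Pi_\beta}\left(\chi\,e^{\beta(W-k)}\right)=\frac{F(k)}{e^{\beta k}Z(\beta)}.\tag{3}$$
Chernoff's bound is the statement $\rho\le1$. We need a lower bound for a suitable $\beta$.

We use the coupling of Edwards and Sokal (1988). Given $\theta\sim\Pi_\beta$, place a bond on each uncut pair $e$ independently with probability $p_e=1-e^{-u_e-\beta w_e}$. Let $\omega$ be the set of bonds and $c(\omega)$ the number of connected components it forms. Then $\omega$ has distribution
$$\phi(\omega)\propto q^{c(\omega)}\prod_{e\in\omega}\frac{p_e}{1-p_e}.$$
Given $\omega$, the components have independent uniform states. In particular, two sites of a ferromagnetic Potts model agree with probability at least $1/q$.

The Swendsen–Wang algorithm alternates the two conditional draws. Its kernel is reversible and positive semidefinite, with Dirichlet form $\mathcal E(h)=E(\mathrm{Var}(h(\theta)\mid\omega))$.

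A lower bound on $\mathcal E(\chi)$ says that this chain often crosses the level $k$. One step can change $W$ by a large amount, however, so the chain might cross without ever landing near $k$. The next result shows that it must sometimes land near $k$. We prove it by revealing the bonds gradually, as in the random contraction of Karger and Stein (1996) and the partial decoupling of Higdon (1998).

**Theorem 2** *For the model (2) with any $q\ge2$, $\beta\ge0$ and $k\ge0$,*
$$\mathcal E(\chi)\le d\,\rho(\beta,k)^{1/(q+1)}.$$

*Proof.* Put $\gamma=1/(q+1)$. Given $\theta\sim\Pi_\beta$, let each uncut pair $e$ independently receive a bond at time $0$ with probability $1-e^{-u_e}$, and further bonds at Poisson rate $w_e$ during $(0,\beta]$. The pairs bonded by time $\beta$ form $\omega$. Let $\mathcal P_t$ be the partition of the sites into the components present at time $t$.

For a partition $\mathcal P$, let $\Omega_{\mathcal P}$ be the set of configurations that are constant on its blocks. Write $s=\beta-t$ and
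$$Y_s(\mathcal P)=\sum_{\theta\in\Omega_{\mathcal P}}e^{-sW(\theta)}.$$
As a function of $\theta$, the likelihood of the bond history up to time $t$ is proportional to $e^{U(\theta)+tW(\theta)}$ on $\Omega_{\mathcal P_t}$, and is zero elsewhere. Given this history, $\theta$ therefore has distribution $e^{-sW}/Y_s(\mathcal P_t)$ on $\Omega_{\mathcal P_t}$.

For an unordered pair $g$ of blocks of $\mathcal P$, let $w_g$ be the total $w$-weight between them, and let $\mathcal P/g$ be the partition in which they are merged. On $\Omega_{\mathcal P}$, the value of $W$ is the sum of $w_g$ over the cut pairs of blocks. The conditional probability that $g$ is uncut is
$$a_g=Y_s(\mathcal P/g)/Y_s(\mathcal P)\ge1/q,$$
since the conditional distribution is a ferromagnetic Potts model on the blocks. In the filtration generated by the bonds, $\mathcal P_t$ is thus a Markov chain that moves from $\mathcal P$ to $\mathcal P/g$ at rate $w_ga_g$.

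We now define a supermartingale. A *crossing* at a block $A$ of $\mathcal P$ is a pair $(\theta,\theta')$ in $\Omega_{\mathcal P}$, differing only on $A$, such that $W(\theta)\le k<W(\theta')$. We call $\theta'$ its upper member. Let $I_A(\mathcal P)$ be the number of crossings at $A$, and put
$$r_A=\frac{e^{-sk}I_A(\mathcal P)}{Y_s(\mathcal P)},\qquad R(t,\mathcal P)=\sum_{A\in\mathcal P}r_A^{\gamma}.$$
We claim that $R(t,\mathcal P_t)$ has nonpositive drift.

Let $\kappa_A(g)$ be the proportion of crossings at $A$ whose upper member cuts $g$, taken to be $0$ if there are no crossings. Upper members have $W>k$, so $k\le\sum_gw_g\kappa_A(g)$ whenever $r_A>0$. With $\mathcal P$ held fixed, this gives
$$\frac{\partial}{\partial t}r_A^\gamma=\gamma r_A^\gamma\Big(k-\sum_gw_g(1-a_g)\Big)\le\gamma r_A^\gamma\sum_gw_g\big(\kappa_A(g)-1+a_g\big).$$
The jumps contribute $\sum_gw_ga_g\{R(t,\mathcal P/g)-R(t,\mathcal P)\}$ to the drift. It is therefore enough to prove, for each $g$, that
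$$\sum_{C\in\mathcal P/g}a^{1-\gamma}\,\tilde r_C^{\,\gamma}\ \le\ \sum_{C\in\mathcal P}r_C^\gamma\big\{(1-\gamma)a+\gamma(1-\kappa_C)\big\},\tag{4}$$
where $a=a_g$, $\kappa_C=\kappa_C(g)$ and $\tilde r_C=e^{-sk}I_C(\mathcal P/g)/Y_s(\mathcal P)$. We will use the inequality of arithmetic and geometric means,
$$a^{1-\gamma}y^\gamma\le(1-\gamma)a+\gamma y\qquad(y\ge0).\tag{5}$$

Write $g=\{A,B\}$, labelled so that $r_A\ge r_B$. For any other block $C$, the crossings that survive the merger are those that do not cut $g$. So $\tilde r_C=r_C(1-\kappa_C)$, and (5) bounds its term on the left of (4) by its term on the right.

Next take a crossing $(\theta,\theta')$ at $A\cup B$. Let $\theta''$ equal $\theta'$ on $B$ and $\theta$ elsewhere. If $W(\theta'')\le k$, then $(\theta'',\theta')$ is a crossing at $A$ whose upper member does not cut $g$. Otherwise $(\theta,\theta'')$ is a crossing at $B$. In each case the new crossing determines $(\theta,\theta')$, so
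$$\tilde r_{A\cup B}\le r_A(1-\kappa_A)+r_B.$$
If $r_A=0$, the merged block contributes nothing. If $r_A>0$, then (5) with $y=\tilde r_{A\cup B}/r_A$ gives
$$a^{1-\gamma}\,\tilde r_{A\cup B}^{\,\gamma}\le r_A^\gamma\big\{(1-\gamma)a+\gamma(1-\kappa_A)\big\}+\gamma r_A^{\gamma-1}r_B.$$
The last term is at most $\gamma r_B^\gamma$ because $r_B\le r_A$. Also $\gamma=(1-\gamma)/q\le(1-\gamma)a$, so the term for $B$ on the right of (4) covers it. This proves (4). The chain is finite and has bounded rates, and hence
$$E\,R(\beta,\mathcal P_\beta)\le E\,R(0,\mathcal P_0).\tag{6}$$

At time $0$, a configuration with $W\le k$ belongs to at most $q-1$ crossings at a given block. So $r_A\le(q-1)E(\chi e^{\beta(W-k)}\mid\mathcal P_0)$. By Jensen's inequality, the right side of (6) is at most $d\{(q-1)\rho\}^\gamma$.

At time $\beta$ we have $r_A=I_A/q^{c(\omega)}$. Fix the states of all blocks except $A$, and suppose that $j$ of the states of $A$ give $\chi=1$. These configurations contain $j(q-j)$ crossings, and the variance of $\chi$ over them is $j(q-j)/q^2$. The average of this variance over the other blocks is $r_A/q$, which is at most $1$. The Efron–Stein inequality now gives
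$$\mathrm{Var}(\chi\mid\omega)\le\sum_Ar_A/q\le\sum_A(r_A/q)^\gamma=q^{-\gamma}R(\beta,\mathcal P_\beta).$$
Taking expectations and applying (6) completes the proof. □

It remains to bound $\mathcal E(\chi)$ from below, and here we need $q=2$. The next lemma is not new. It combines the theorem of Guo and Jerrum (2018) with the comparison of Ullrich (2014), and Feng, Guo and Wang (2023) treat unequal weights. We include the argument to obtain an explicit constant that is free of the weights. It uses the paths of Jerrum and Sinclair (1993) and the coupling of Grimmett and Janson (2009).

**Lemma 1** *If $q=2$, then $\mathrm{Var}_{\Pi_\beta}(h)\le d^8\mathcal E(h)/8$ for every function $h$.*

*Proof.* Call the pairs with $p_e>0$ edges. Put $M=d^2/2$, which bounds both the number of edges and $1+\binom d2$. Let $H(\omega)=E(h\mid\omega)$ and
$$\mathcal D=\sum_eE_\phi\big(H(\omega\cup e)-H(\omega)\big)^2.$$
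Adding $e$ to $\omega$ either leaves the conditional distribution of $\theta$ unchanged or conditions it on an event of probability $1/2$. So each square is at most $\mathrm{Var}(h\mid\omega)$, and $\mathcal D\le M\mathcal E(h)$.

Call a set $\eta$ of edges even if all its degrees are even, and let $\mathcal N$ consist of the sets with at most two odd degrees. Put $y_e=p_e/(2-p_e)$ and $\nu(\eta)\propto\prod_{e\in\eta}y_e$, normalized to give the even sets total mass $1$. Let $K(\eta,\cdot)$ be the distribution obtained by adding each remaining edge $e$ to $\eta$ independently with probability $y_e$. For $\eta\subset\omega$ we have
$$\nu(\eta)K(\eta,\omega)\propto\prod_{e\in\omega}\frac{p_e}{2(1-p_e)}.$$
The set $\omega$ has $2^{|\omega|-d+c(\omega)}$ even subsets. It has either that many or no subsets with a prescribed pair of odd sites. Therefore
$$\sum_{\eta\text{ even}}\nu(\eta)K(\eta,\cdot)=\phi,\qquad\sum_{\eta\in\mathcal N}\nu(\eta)K(\eta,\cdot)\le M\phi,\qquad\nu(\mathcal N)\le M.\tag{7}$$

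Let $G(\eta)$ be the mean of $H$ under $K(\eta,\cdot)$. The Efron–Stein inequality for this product measure gives $\mathrm{Var}_\phi(H)\le\mathcal D+\mathrm{Var}_\nu(G)$, where the last variance is over even sets.

For each even set, fix a decomposition into edge-disjoint cycles, and order its edges by going round these cycles in turn. Join even sets $\eta$ and $\eta'$ by switching the edges of $\eta\triangle\eta'$ in this order. The path lies in $\mathcal N$ and has at most $M$ steps.

Suppose that the path leaves $\zeta$ by switching $e$. Then $\zeta'=\zeta\triangle\eta\triangle\eta'$ lies in $\mathcal N$ and satisfies $\nu(\eta)\nu(\eta')=\nu(\zeta)\nu(\zeta')$. Moreover $(\zeta,e,\zeta')$ determines $(\eta,\eta')$. So the pairs using this step have total weight at most $M\nu(\zeta)$. Since $\nu(\zeta\cup e)\le\nu(\zeta)$, the Cauchy–Schwarz inequality along the paths gives
$$\mathrm{Var}_\nu(G)\le M^2\sum_e\sum_{\zeta\in\mathcal N}\nu(\zeta)\big(G(\zeta\cup e)-G(\zeta)\big)^2.$$
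Now $G(\zeta\cup e)-G(\zeta)$ is the mean of $H(\omega\cup e)-H(\omega)$ under $K(\zeta,\cdot)$. By Jensen's inequality and (7), the right side is at most $M^3\mathcal D$. Altogether,
$$\mathrm{Var}(h)=\mathcal E(h)+\mathrm{Var}_\phi(H)\le(1+M+M^4)\,\mathcal E(h)\le d^8\mathcal E(h)/8.\qquad\square$$

**Theorem 3** *Consider the model (2) with $q=2$, and let $k\ge0$. If $1/5\le\Pi_\beta(W\le k)\le4/5$ for some $\beta\ge0$, then $\rho(\beta,k)\ge d^{-27}$. In all cases,*
$$d^{-27}\inf_{\beta\ge0}e^{\beta k}Z(\beta)\ \le\ F(k)\ \le\ \inf_{\beta\ge0}e^{\beta k}Z(\beta).\tag{8}$$

*Proof.* Put $p(\beta)=\Pi_\beta(W\le k)$. Lemma 1 and Theorem 2 give
$$8p(\beta)(1-p(\beta))\le d^9\rho(\beta,k)^{1/3},$$
and this proves the first assertion.

If $p(0)\ge1/5$, then $\rho(0,k)=p(0)\ge d^{-27}$. Otherwise we use the fact that $p$ is continuous and tends to $1$, since $\Pi_\beta$ concentrates on $\{W=0\}$ as $\beta\to\infty$. So $p(\beta)=1/2$ for some $\beta$, and the first assertion applies. In both cases (8) follows from (3). □

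The infimum in (8) is a log-concave function of $k$. So $\ln F$ is within $27\ln d$ of a concave function, whatever the graph and the weights. In physical terms, the microcanonical entropy, defined through $\{W\le k\}$, agrees with the canonical one up to $O(\ln d)$, even at a critical point.

In particular, let $n(k)$ be the number of cuts of weight at most $k$ in a connected graph with positive edge weights, so that $n(0)=1$. Concavity at the points $0$, $k$ and $\alpha k$ gives
$$n(\alpha k)\le\big(d^{27}n(k)\big)^\alpha\qquad(\alpha\ge1,\ k\ge0).$$
Taking $k$ below the minimum cut recovers the $d^{O(\alpha)}$ bound of Karger and Stein (1996) on near-minimum cuts, with a worse constant. The inequality extends their bound to every $k$.

Some polynomial factor is needed in (8). For a cycle with unit weights, $U=0$ and $k<2$, we have $1/\rho(\beta,k)\ge e^{\beta k}\{1+\binom d2e^{-2\beta}\}\ge\binom d2^{k/2}$ for every $\beta$. So the best exponent lies between $2$ and $27$.

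## 4. NESTED SAMPLING

We now take $q=2$, the $u_e$ rational and the $w_e$ integers, all written in binary. Rational $w_e$ are covered by rescaling $\beta_0$. Real quantities are computed to polynomially many bits, with the rounding absorbed in the stated errors.

**Theorem 4** *Given such a model and an integer $k\ge0$, we can sample from $\Pi(\cdot\mid W\le k)$ to within total variation $\delta$ in time polynomial in the input length and $\ln(1/\delta)$. There is also an FPRAS for $F(k)$, and hence for the number of cuts of weight at most $k$ in any graph with nonnegative rational weights.*

*Proof.* A constant configuration is a mode of $\Pi_\beta$, so it has probability at least $2^{-d}$. By Lemma 1, the Swendsen–Wang algorithm started there is within total variation $\delta'$ of $\Pi_\beta$ after $O(d^8(d+\ln(1/\delta')))$ steps. We need only polynomially many draws, so we may choose $\delta'$ small and treat them as exact.

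We first find $\beta$. Let $S=\sum_ew_e$, which we may assume is positive. The function $p(\beta)=\Pi_\beta(W\le k)$ has derivative $-\mathrm{Cov}(\chi,W)$, so it is Lipschitz with constant $S$. A pair $e$ would be cut with probability at most $1/2$ if its own weight were removed, so under $\Pi_\beta$ it is cut with probability at most $e^{-\beta w_e}$. Hence $p(\beta_1)\ge3/4$ at $\beta_1=\lceil\ln(2d^2)\rceil$.

We estimate values of $p$ to within $0.1$ by sampling, with total failure probability at most $\delta/3$. If the estimate of $p(0)$ is at least $0.3$, we take $\beta=0$. Otherwise we bisect $[0,\beta_1]$. An estimate below $0.3$ moves the left endpoint, an estimate above $0.7$ moves the right endpoint, and any other estimate ends the search.

Throughout the search, $p<0.4$ at the left endpoint and $p>0.6$ at the right. The interval therefore has length at least $0.2/S$, and the search ends after $O(\ln(S\beta_1))$ steps with $1/5\le p(\beta)\le4/5$. By Theorem 3, in either case we have found $\beta\le\beta_1$ with $\rho(\beta,k)\ge d^{-27}$.

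The rejection sampler of Section 3 then succeeds within $\lceil d^{27}\ln(3/\delta)\rceil$ trials, except with probability $\delta/3$. This proves the first assertion.

For the second, write $F(k)=\rho\,e^{\beta k}Z(\beta)$. The acceptance frequency in $O(d^{27}/\epsilon^2)$ trials estimates $\rho$ to relative error $\epsilon$ with any fixed confidence. The factor $Z(\beta)$ is a ratio of two ferromagnetic partition functions, so the FPRAS of Jerrum and Sinclair (1993) applies to it. □

The likelihood is discrete, so nested sampling must break ties. Following Skilling (2006), we attach an independent $U(0,1)$ label $v$ to each point and rank the points by $W+v$, smaller values being better. We put $\Psi^{-1}(\psi)=0$ for $\psi\ge1$.

**Theorem 5** *For the models of Theorem 4, nested sampling with $N$ points and $m$ steps can be simulated to within total variation $\delta$ in time polynomial in the input length, $N$, $m$ and $\ln(1/\delta)$. For $0<\epsilon,\delta\le1/2$, let $D=\lceil d+\ln(1/\epsilon)\rceil$, $N=\lceil D/(\delta\epsilon^2)\rceil$ and $m=ND$. Then, with probability at least $1-2\delta$, the simulated run satisfies $|\ln Z_{m,N}-\ln Z|\le4\epsilon$ and*
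$$\Psi^{-1}(e^{-i/N+\epsilon})\le f_{\theta_i}(x)\le\Psi^{-1}(e^{-i/N-\epsilon})\qquad\text{for all }i\le m.\tag{9}$$

*Proof.* The initial points are drawn from $\Pi_0=\Pi$. Each replacement is a draw conditioned on $W+v<z$ for some $z>0$. Put $k=\lfloor z\rfloor$. If $k=0$, we use Theorem 4 for $\theta$ and take $v$ uniform on $(0,z)$.

If $k\ge1$, we find the value $\beta\le\beta_1$ that the preceding proof gives for the level $k-1$. We propose $(\theta,v)$ from $\Pi_\beta\times U(0,1)$. If $W+v<z$ we accept with probability $e^{\beta(W-k)}$, and otherwise we reject. An accepted draw has the required distribution, and the acceptance probability is at least $e^{-\beta}\rho(\beta,k-1)\ge d^{-29}/6$. Allowing error $\delta/(N+m)$ in each draw proves the first assertion.

Now consider an exact run. Let $\psi_i$ be the prior probability of a labelled point better than the one recorded at step $i$. Then $f_{\theta_i}(x)=\Psi^{-1}(\psi_i)$ almost surely, and $-\ln\psi_i$ is a sum of $i$ independent exponential variables with mean $1/N$. By Kolmogorov's inequality, $|\ln\psi_i+i/N|\le\epsilon$ for all $i\le m$, except with probability at most $m/(N\epsilon)^2\le\delta$. This gives (9).

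For $e^{-(i+1)/N}\le\psi\le e^{-i/N}$, it follows from (9) that
$$\Psi^{-1}(e^{\epsilon+1/N}\psi)\le f_{\theta_i}(x)\le\Psi^{-1}(e^{-\epsilon}\psi).$$
Integrating over these intervals and using $\Psi^{-1}\le1$, we obtain
$$e^{-\epsilon-1/N}\left(Z-e^{\epsilon-D}\right)\le Z_{m,N}\le e^\epsilon Z.$$
The two constant configurations give $Z\ge2^{1-d}$, so $e^{\epsilon-D}\le\epsilon Z$. Since $1/N\le\epsilon$ and $-\ln(1-\epsilon)\le2\epsilon$, the result follows. □

For these models, then, there is no curse of dimensionality in $m$, in $N$ or in the constrained sampling. The choice of $m$ and $N$ used only $f_\theta(x)\le1$ and a polynomial bound on $\ln(1/Z)$. Both facts also hold in the example of Theorem 1, so there the whole difficulty lies in the constrained sampling.

The results have definite limits. Theorem 3 does not extend to $q\ge3$, because the entropy of the Potts model on the complete graph is not concave (Costeniuc, Ellis and Touchette, 2005). Theorem 2 does apply there. It shows that, for fixed $q$, the bound (8) can fail by more than a polynomial factor only if the Swendsen–Wang algorithm is slow at some temperature. Also, our constrained sampler is built from tempered distributions, so it gives no faster route to $Z$ than those already known. What it adds is the constrained priors and the whole function $\Psi$. We do not know the best exponent in (8), or whether a simple Markov chain confined to the level set would do as well.
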